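# Smooth symmetric dual fractional programs with prescribed frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider symmetric dual multiobjective fractional programs with fixed weights and positive Lipschitz data on compact convex sets, under the usual convexity assumptions. A hypersurface, the frontier, separates the primal values from the dual values. For each finite $\ell\ge2$, every compact part of such a frontier is shown to consist of common values of a pair with $C^\ell$ data, in more variables, attained at interior points. Every positive $C^{1,\alpha}$ graph with negative partial derivatives, over a box in the positive orthant, occurs in this way. A frontier with $C^\ell$ data may therefore be nowhere twice differentiable over a box. On polytopes this is impossible when $\ell$ exceeds the number of variables by at least four.

*Mathematics subject classification*: 90C29, 90C32, 90C46, 49J35.

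## 1. Introduction

Dantzig, Eisenberg and Cottle [6] based a symmetric duality theory on a function that is convex in one variable and concave in the other. Chandra, Craven and Mond [5] treated a ratio of functions, and Weir [14] a vector of ratios. In these papers the data are differentiable and the sign constraints are given by orthants. Much later work relaxes the two restrictions. Bazaraa and Goode [3] allowed convex cones, Mond and Schechter [10] allowed support functions, and Yang, Wang and Deng [16] brought support functions into the multiobjective fractional pair.

For fixed weights, the values of Weir's two programs lie on opposite sides of a hypersurface, which we call the *frontier*. Every value at which the programs meet lies on it. Do the nondifferentiable and conic theories reach frontiers that the smooth theory cannot? How regular must the frontier be for smooth data, once the Hessian hypothesis of [14] is dropped? Saddle values have directional derivatives [7], and Alexandrov's theorem for convex functions suggests that second derivatives might exist almost everywhere.

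This paper answers these questions for any number of objectives, with positive Lipschitz data on compact convex sets.

- For every finite $\ell\ge2$, each compact part of any frontier is realized by a $C^\ell$ pair with bilinear denominators and no active constraints (Theorem 2). Thus no finite degree of smoothness restricts the frontier, provided that variables may be added.
- Every positive $C^{1,\alpha}$ graph with negative partial derivatives, over a box in the positive orthant, is realized (Theorem 3).
- A $C^\ell$ pair on polytopes in $\mathbb R^n\times\mathbb R^m$ has second order expansions of its frontier almost everywhere if $\ell\ge n+m+4$ (Theorem 4). Hence the number of variables must in general grow with $\ell$, and $\ell=\infty$ cannot be allowed.

The construction starts from the solutions of the given pair, so it is an existence theorem and not an algorithm.

The main step is a $C^\ell$ interpolation theorem for convex-concave functions. Krivchenko, Gasnikov and Kovalev [9] give interpolation conditions for nonsmooth and for bilinearly coupled convex-concave functions. Here we need derivatives of any prescribed order on an infinite set, and the coupling is nonlinear. Gaining differentiability by placing critical points on a fractal is Whitney's idea [15]. Bolte and Pauwels [4] use smooth interpolation to construct counterexamples in convex minimization.

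## 2. Notation and preliminaries

For a vector $q$, the inequality $q>0$ means that all components are positive. Norms are Euclidean. The letters $c,C$ denote positive constants, which may change from line to line but do not depend on the points considered.

A *saddle function* of $z=(x,y)$ is convex in $x$ and concave in $y$. A function is *biaffine* if it is affine in each of $x$ and $y$. We write
$$\Delta_hF(z)=F(z+h)+F(z-h)-2F(z).$$
A *kernel of finite rank* on a set is a finite sum $\sum_j g_j(s)h_j(t)$ of products of bounded functions on that set. The factors need not be continuous.

Besides the minimax theorem and the subgradient sum rule [11], we use three known results.

**(A)** For $0<\beta<1$ there is a map $\gamma$ from $\mathbb R^k$ into some Euclidean space with $c|q-p|^\beta\le|\gamma(q)-\gamma(p)|\le C|q-p|^\beta$ (Assouad [2]).

**(B)** If $r\ge0$ is Lipschitz on a Euclidean space, there is a $C^\infty$ function $\tilde r$ on $\{r>0\}$ with $cr\le\tilde r\le Cr$ and $|D^j\tilde r|\le C_jr^{1-j}$. One may take the regularized distance [13, Chapter VI, Theorem 2] from $(z,0)$ to the epigraph of $r$.

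**(C)** The critical values of a $C^{j+1}$ map from a manifold of dimension $e+j$ to $\mathbb R^e$, where $j\ge0$, form a null set (Sard [12]).

The following lemma supplies the slack needed for smoothing. Its correction term is the area term of a Heisenberg group; compare the vertical curves in [1].

**LEMMA 1.** *Let $b\ge1$ be an integer. On any bounded interval there is a kernel $a$ of finite rank with*
$$(s-t)\,a(s,t)\ge|s-t|^{1+1/b}.$$

**PROOF.** It suffices to treat $[0,1)$, up to a constant factor. Let $s_0,s_1,\dots$ be the digits of $s$ in base $R=100^b$, using terminating expansions where possible. Put
$$h(s)=\sum_{i<j}10^{-i-j}\operatorname{sgn}(s_i-s_j),\qquad
a(s,t)=\sum_{i,j}10^{-i-j}\operatorname{sgn}(s_i-t_j)+h(s)-h(t).$$
The double sum in $a$ equals $\sum_{u,v=0}^{R-1}\operatorname{sgn}(u-v)g_u(s)g_v(t)$, where $g_u(s)=\sum_{i:s_i=u}10^{-i}$. So $a$ has finite rank, and it is antisymmetric.

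Let $s>t$, and let $\nu$ be the first index at which the digits differ. Then $s_\nu>t_\nu$ and $s-t\le R^{-\nu}$. The terms with $\min(i,j)<\nu$ cancel. The term $i=j=\nu$ equals $100^{-\nu}$, and the remaining terms have total modulus at most
$$2\bigl((10/9)^2-1\bigr)100^{-\nu}<\tfrac12\,100^{-\nu}.$$
Hence $a(s,t)\ge\frac12(s-t)^{1/b}$. ∎

## 3. Interpolation

**THEOREM 1** (smooth interpolation). *Let $\ell\ge2$ be an integer and $b=17\ell+2$. Let $\Gamma\subset\mathbb R^k$ be nonempty and compact, and let $x:\Gamma\to\mathbb R^n$ and $y:\Gamma\to\mathbb R^m$ be bounded maps. Let $d_1,\dots,d_k$ be biaffine, and put $E_q=\sum_i q_id_i$. Assume that, for $q,p\in\Gamma$,*
$$(E_q-E_p)(x(q),y(p))\ge c|q-p|^{1+1/b},\tag{1}$$
*and that $x(q)$ and $y(q)$ each contain a block of coordinates $\gamma(q)$ with*
$$c|q-p|^{1/(b+1)}\le|\gamma(q)-\gamma(p)|\le C|q-p|^{1/(b+1)}.\tag{2}$$
*Let $U,V$ be open balls about the origin containing the closures of $x(\Gamma),y(\Gamma)$. Then there is a $C^\ell$ saddle function $N$ on $U\times V$ such that, for each $q\in\Gamma$:*

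(i) *$N-E_q$ and its derivatives of order at most $\ell$ vanish at $(x(q),y(q))$;*

(ii) *if $x\in U$ and $(N-E_q)(x,y(q))=0$, then $x$ lies in the closed convex hull of $\{x(p):|p-q|\le\delta\}$ for every $\delta>0$. The corresponding statement holds for $y$.*

**PROOF.** We first construct a nonsmooth interpolant that is very close to $E_q$ near $(x(q),y(q))$. Its concavity will be strong enough to absorb the errors made in smoothing it. Let $U',V'$ be the closed balls concentric with $U,V$ whose radii are larger by one.

*Step 1. A scale function.* For $q\in\Gamma$ and $s>0$ put
$$X_q(s)=\operatorname{conv}\{x(p):p\in\Gamma,\ |p-q|\le s^{b+1}\}+\{e:|e|\le s\},$$
$$\xi_q(x)=\inf\{s>0:x\in X_q(s)\}.$$
Define $Y_q(s)$ and $\eta_q(y)$ in the same way. The functions $\xi_q,\eta_q$ are 1-Lipschitz, and $\operatorname{dist}(y,Y_q(s))\ge\eta_q(y)-s$. Moreover
$$\eta_q(y)^{b+1}\le\eta_p(y)^{b+1}+|q-p|,\qquad |q-p|\le C\max(\eta_q(y),\eta_p(y))^{b+1},\tag{3}$$
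and likewise for $\xi$. The first inequality follows from the definition. For the second, (2) shows that the $\gamma$-block of any point of $Y_q(s)$ is within $Cs$ of $\gamma(q)$. So if $Y_q(s)$ meets $Y_p(s)$, then $|\gamma(q)-\gamma(p)|\le Cs$.

By (3), $\xi_q$ and $\eta_q$ are continuous in $q$. Define
$$r(z)=c_0\min_{q\in\Gamma}\max(\xi_q(x),\eta_q(y)),$$
where $0<c_0\le1$ is chosen so that $r\le1$ on $U'\times V'$. Let $p(z)$ be a minimizer. Then $r$ is 1-Lipschitz, and (3) gives
$$|p(z)-p(z')|\le C\bigl(r(z)+|z-z'|\bigr)^{b+1}.\tag{4}$$
At $z=(x(q),y(q))$ we have $r(z)=0$ and $p(z)=q$.

*Step 2. A nonsmooth interpolant.* Let $q,p\in\Gamma$ and $\lambda=|q-p|^{1/b}$. We claim that, for $x\in\mathbb R^n$ and $y\in V'$,
$$(E_q-E_p)(x,y)\ge c\lambda^{b+1}-C|x-x(q)|^b-C\eta_p(y)^b.\tag{5}$$
Put $s=\max(|x-x(q)|,\eta_p(y))$, and let $\delta>0$ be a small constant.

Suppose that $s<\delta\lambda$. Then $y$ is within $\delta\lambda$ of a convex combination of points $y(p')$ with $|p'-p|\le(\delta\lambda)^{b+1}$. For each of these, (1) gives
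$$(E_q-E_p)(x(q),y(p'))\ge c|q-p'|^{1+1/b}-C|p'-p|\ge c\lambda^{b+1}.$$
Moving both arguments by at most $\delta\lambda$ changes $E_q-E_p$ by at most $C\delta\lambda^{b+1}$. This proves (5) in this case, once $\delta$ is fixed small enough.

If $s\ge\delta\lambda$, then, since $\lambda$ is bounded,
$$|(E_q-E_p)(x,y)|+\lambda^{b+1}\le C\lambda^b(1+s)\le Cs^b,$$
and (5) again follows.

Choose $\mu(y)=C-|y|^2$ with $\mu\ge1$ on $V'$, and put
$$\psi_q(y)=\frac1{\mu(y)}\int_0^\infty s^{b+2}\operatorname{dist}(y,Y_q(s))^2\,ds,\qquad y\in V'.$$
If $u\ge0$ is convex, then $u^2/\mu\ge2tu-t^2\mu$, with equality at $y$ for $t=u(y)/\mu(y)$. Applying this under the integral shows that $\psi_q$ is convex and that
$$\Delta_h\psi_q(y)\ge c\,\psi_q(y)|h|^2\qquad(y\pm h\in V').\tag{6}$$
The distance in the integral is bounded, is at least $\eta_q(y)-s$, and vanishes for $s>\eta_q(y)$. Together with (3), this gives
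$$c\,\eta_q(y)^{b+5}\le\psi_q(y)\le C\eta_q(y)^{b+3}\le C\bigl(\eta_p(y)^b+\lambda^{b+1}\bigr).\tag{7}$$

Set
$$H_q(x,y)=E_q(x,y)+K\mu(y)|x-x(q)|^b-\kappa\psi_q(y).$$
For $K$ large and $\kappa>0$ small, (5) and (7) yield
$$(H_q-E_p)(x,y)\ge c\bigl(|q-p|^{1+1/b}+|x-x(q)|^b\bigr)-C\eta_p(y)^b.\tag{8}$$
Define
$$F(x,y)=\inf\sum_jt_jH_{q_j}(x_j,y),\tag{9}$$
where the infimum is over all finite convex combinations $x=\sum_jt_jx_j$, with $x_j\in\mathbb R^n$, and all $q_j\in\Gamma$. This function is convex in $x$. It is concave in $y\in V'$, being an infimum of concave functions.

By (8), $F\ge E_p-C\eta_p^b$. If $x\in X_p(s)$, we can use in (9) points $x_j=x(q_j)+e$ with $|q_j-p|\le s^{b+1}$ and $|e|\le s$. Hence $F\le E_p+C\xi_p^b$ on $U'\times V'$. Thus
$$|F-E_p|\le C\max(\xi_p,\eta_p)^b\quad\text{on }U'\times V',\qquad p\in\Gamma.\tag{10}$$

*Step 3. Second differences.* Let $z$ and $z\pm h$ lie in $U'\times V'$, with $r=r(z)>0$, $p=p(z)$ and $|h|\le r$. We show that
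$$\Delta_h(F-E_p)(z)\le Cr^{b-2}|h|^2,\tag{11}$$
$$\Delta_hF(z)\le-cr^{b+6}|h|^2\quad\text{if the }x\text{-component of }h\text{ is zero}.\tag{12}$$

As is usual for convex envelopes (compare [8]), we translate a nearly optimal combination. Take one within $\epsilon\le r^b$ of the infimum (9) at $z$, and put $s_j=|x_j-x(q_j)|$. By (8) and (10),
$$\sum_jt_j\bigl(|q_j-p|^{1+1/b}+s_j^b\bigr)\le Cr^b.\tag{13}$$
Using the translated combinations at $z\pm h$ gives
$$\Delta_h(F-E_p)(z)\le\sum_jt_j\Delta_h(H_{q_j}-E_p)(x_j,y)+2\epsilon.\tag{14}$$
Since $\psi_{q_j}$ is convex, the sum in (14) is at most
$$C|h|^2\sum_jt_j\bigl(|q_j-p|+(s_j+r)^{b-2}+(s_j+r)^b\bigr).$$
By (13) and Jensen's inequality this is at most $Cr^{b-2}|h|^2$. Letting $\epsilon\to0$ proves (11).

If the $x$-component of $h$ is zero, then (6), (7) and $\Delta_h\mu=-2|h|^2$ bound the sum in (14) above by $-c\sigma|h|^2$, where
$$\sigma=\sum_jt_j\bigl(s_j^b+\eta_{q_j}(y)^{b+5}\bigr).$$
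So (12) will follow from $\sigma\ge cr^{b+6}$. It suffices to show that $\sigma\le s^{b+6}$, with $0<s<1$, implies $r\le Cs$.

Call $j$ good if $s_j<s$ and $\eta_{q_j}(y)<s$. The other indices have total weight at most $\sigma/s^{b+5}\le s<1$. Fix a good index and denote its point $q_j$ by $q$. By (3), $|q_j-q|\le Cs^{b+1}$ for all good $j$. The weighted mean $\bar x$ of the good $x_j$ therefore lies in $X_q(Cs)$. Also
$$|x-\bar x|\le C\sum_{j\text{ not good}}t_j(1+s_j^b)\le Cs.$$
Hence $\xi_q(x)\le Cs$ and $\eta_q(y)<s$, so that $r\le Cs$. This proves (12).

*Step 4. Smoothing.* Take $\tilde r$ from (B) and put $\rho=\varepsilon\tilde r^{17}$, where $\varepsilon>0$ is small enough that $\rho\le r/8$ on $U\times V$. The constants in this step do not depend on $\varepsilon$. Let $\chi$ be a smooth radial probability density supported in the unit ball of $\mathbb R^{n+m}$. On $U\times V$ define
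$$\tilde F(z)=\int F(z+\rho(z)w)\chi(w)\,dw$$
where $r(z)>0$, and $\tilde F=F$ where $r(z)=0$. This averaging leaves biaffine functions unchanged.

Fix $z_0\in U\times V$ with $r=r(z_0)>0$, and put $g=F-E_{p(z_0)}$. On the ball of radius $r/2$ about $z_0$, (4), (10) and (11) give
$$|g|\le Cr^b,\qquad\Delta_hg\le A|h|^2\ \text{ for small }h,\qquad A=Cr^{b-2}.$$
Since $g$ is a saddle function, the first bound makes it $Cr^{b-1}$-Lipschitz on the ball of radius $r/4$.

Let $\Psi(z,u)=\int g(z+uw)\chi(w)\,dw$. This is smooth for $u>0$. At $(z_0,\rho(z_0))$ we have
$$|\Psi_u|\le Cr^{b-1},\qquad|\Psi_{uu}|\le Cr^{b-1}/\rho.$$
The bound on $\Delta_hg$ shows that, at the same point, the quadratic form
$$Q(v,\tau)=A(|v|^2+\tau^2)-D^2\Psi[(v,\tau),(v,\tau)]$$
is nonnegative. So $\sqrt Q$ is a seminorm.

Let $v$ be a unit vector, $\tau=\partial_v\rho(z_0)$ and $\theta=(\rho/r)^{1/2}$. By (B), $|\tau|\le C\rho/r$ and $|\partial_v^2\rho|\le C\rho/r^2$. Therefore $Q(0,\tau)\le CA\theta^2$, and the triangle inequality gives
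$$\bigl|\sqrt{Q(v,\tau)}-\sqrt{Q(v,0)}\bigr|\le C\theta\sqrt A.\tag{15}$$
The chain rule gives
$$\partial_v^2(\tilde F-E_{p(z_0)})(z_0)=A-Q(v,\tau)+O(A\theta^2).\tag{16}$$

If $v$ lies in the $x$-space, convexity gives $Q(v,0)\le A$. If $v$ lies in the $y$-space, (12) gives $Q(v,0)\ge A+cr^{b+6}$, where we may assume $cr^{b+6}\le A$. Since $A\theta\le C\varepsilon^{1/2}r^{b+6}$, (15) and (16) imply
$$\begin{aligned}\partial_v^2\tilde F(z_0)&\ge-C\varepsilon^{1/2}r^{b+6}&&\text{for }v\text{ in the }x\text{-space},\\
\partial_v^2\tilde F(z_0)&\le-(c-C\varepsilon^{1/2})r^{b+6}&&\text{for }v\text{ in the }y\text{-space}.\end{aligned}$$

The hypotheses and the function $r$ are unchanged if $x$ and $y$ are interchanged and each $E_q$ is replaced by $-E_q$. Carry out the construction for those data, and then undo the interchange and the change of sign. This gives $F^*$ satisfying (10), and its smoothing $\tilde F^*$. The second derivatives of $\tilde F^*$ are at least $(c-C\varepsilon^{1/2})r^{b+6}$ in the $x$-space and at most $C\varepsilon^{1/2}r^{b+6}$ in the $y$-space.

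Fix $\varepsilon$ sufficiently small and put $N=\frac12(\tilde F+\tilde F^*)$. Then
$$\nabla_{xx}N\text{ is positive definite and }\nabla_{yy}N\text{ is negative definite wherever }r>0.\tag{17}$$

*Step 5. The set $\{r=0\}$.* The derivatives of $\Psi$ of order $j$ are at most $Cr^b\rho^{-j}$, and $|D^j\rho|\le C\rho^{1-j}$ for $j\ge1$. The chain rule, applied to both halves of $N$, gives
$$|D^j(N-E_p)(z)|\le Cr(z)^{b-17j}\le Cr(z)^2\qquad(0\le j\le\ell),\tag{18}$$
where $r(z)>0$ and $p=p(z)$ is held fixed in differentiating.

Define $P_j(z)=D^jN(z)$ where $r(z)>0$, and $P_j(z)=(D^jE_{p(z)})(z)$ where $r(z)=0$. By (10), $P_0=N$. If $r(z_0)=0$, then (4) and (18) give
$$|P_j(z)-D^jE_{p(z_0)}(z)|\le C|z-z_0|^2\qquad(0\le j\le\ell).$$
So $P_j$ is continuous at $z_0$, and for $j<\ell$ it has derivative $P_{j+1}(z_0)$ there. Thus $N$ is $C^\ell$, and (i) holds. Both $\nabla_{xx}N$ and $\nabla_{yy}N$ vanish on $\{r=0\}$, so (17) shows that $N$ is a saddle function.

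Finally, let $x\ne x(q)$ be as in (ii). The convex function $(N-E_q)(\cdot,y(q))$ is nonnegative by (i), so it vanishes on the segment from $x(q)$ to $x$. By (17), $r(x,y(q))=0$. Since $\eta_q(y(q))=0$, (3) gives $p(x,y(q))=q$. Hence $\xi_q(x)=0$, which proves (ii). The argument for $y$ is the same. ∎

## 4. Duality

Let $k\ge2$. A *pair* consists of nonempty compact convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, a fixed weight vector $\omega>0$, and positive Lipschitz functions $n_i,d_i$ on $X\times Y$, $i=1,\dots,k$, such that $n_i$ and $-d_i$ are saddle functions. It is a *$C^\ell$ pair* if, in addition, $X$ and $Y$ are polytopes and the data are $C^\ell$ near $X\times Y$. Put
$$L_q=\sum_{i=1}^k\omega_i(n_i-q_id_i).$$
The two programs are as follows.

**Primal (FP).** Minimize $q=(q_1,\dots,q_k)$ subject to
$$(x,y)\in X\times Y,\qquad q_i=\frac{n_i(x,y)}{d_i(x,y)},\qquad y\text{ maximizes }L_q(x,\cdot)\text{ on }Y.$$

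**Dual (FD).** Maximize $p=(p_1,\dots,p_k)$ subject to
$$(u,v)\in X\times Y,\qquad p_i=\frac{n_i(u,v)}{d_i(u,v)},\qquad u\text{ minimizes }L_p(\cdot,v)\text{ on }X.$$

For differentiable data on orthants, the first order conditions for these two extrema are the constraints of [14].

For $q>0$, let $W(q)$ be the saddle value of $L_q$ on $X\times Y$. It is Lipschitz, and it decreases at a rate at least $c$ in each coordinate. Primal values satisfy $W\le0$ and dual values satisfy $W\ge0$, which gives weak duality. The *frontier* is the set
$$\{q>0:W(q)=0\}.$$
It is the graph of a function $q_k=f(q_1,\dots,q_{k-1})$ over an open set.

A *common solution* is a point feasible for both programs. Its value lies on the frontier and is efficient for both.

**THEOREM 2** (smooth realization). *Let $\Gamma$ be a nonempty compact subset of $\{q\in\mathbb R^k:q>0\}$. The following are equivalent.*

(a) *$\Gamma$ lies in the frontier of some pair.*

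(b) *There are kernels $D_1,\dots,D_k$ of finite rank on $\Gamma$, bounded below by a positive constant, with*
$$\sum_{i=1}^k(q_i-p_i)D_i(q,p)\ge0\qquad(q,p\in\Gamma).\tag{19}$$

(c) *For every finite $\ell\ge2$ and every $\omega>0$ there is a $C^\ell$ pair, with weight $\omega$ and bilinear denominators, such that each $q\in\Gamma$ is the value of a common solution in the interior of $X\times Y$.*

*Given a pair as in* (a), *the pair in* (c) *can be chosen so that, for every $q\in\Gamma$, a fixed coordinate projection takes each saddle point of the new $L_q$ to a saddle point of the given $L_q$.*

Condition (19) is a finite rank form of inequality (11) in the weak duality proof of [14].

**PROOF.** Clearly (c) implies (a).

Assume (a), and choose a saddle point $(x_p,y_p)$ of $L_p$ for each $p\in\Gamma$. The functions
$$f_0=\sum_i\omega_in_i(\cdot,y_p),\qquad f_i=-\omega_id_i(\cdot,y_p)$$
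extend to convex functions on $\mathbb R^n$ with Lipschitz constants independent of $p$. The point $x_p$ minimizes $f_0+\sum_ip_if_i$ on $X$, with value zero. By the subgradient sum rule there are affine minorants $\phi_i^p$ of $f_i$, exact at $x_p$ and with uniformly bounded coefficients, such that
$$\phi_0^p+\sum_ip_i\phi_i^p\ge0\quad\text{on }X.$$
For $q\in\Gamma$ we also have
$$\phi_0^p(x_q)+\sum_iq_i\phi_i^p(x_q)\le L_q(x_q,y_p)\le0.$$
Subtracting gives (19) with $D_i(q,p)=-\phi_i^p(x_q)$. These kernels have finite rank, and $D_i(q,p)\ge\omega_id_i(x_q,y_p)\ge c$. This proves (b).

Assume (b), and let $b=17\ell+2$. Add $\delta a(q_i,p_i)$ to $D_i$, with $a$ from Lemma 1 and $\delta>0$ small. The kernels remain bounded below by a positive constant, and the left side of (19) is now at least $c|q-p|^{1+1/b}$.

List the factors of the kernels $D_i$ and $p_iD_i$ as coordinates. This gives bounded maps $x(q),y(p)$ and bilinear forms $d_i,\tilde n_i$ with
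$$d_i(x(q),y(p))=D_i(q,p),\qquad\tilde n_i(x(q),y(p))=p_iD_i(q,p).$$
Append to both maps a block $\gamma$ satisfying (2), as supplied by (A). If a pair as in (a) is given, append also $x_q$ to $x(q)$ and $y_q$ to $y(q)$. Take $N$ from Theorem 1 and put
$$n_i=\tilde n_i\quad(i<k),\qquad n_k=N-\sum_{i<k}\tilde n_i.$$
These are $C^\ell$ saddle functions.

We check positivity. Let $X_0,Y_0$ be the closed convex hulls of $x(\Gamma),y(\Gamma)$. The forms $d_i$ and $\tilde n_i$ are positive on $X_0\times Y_0$. By Theorem 1(i) and convexity,
$$N(x,y(p))\ge E_p(x,y(p))=\sum_i\tilde n_i(x,y(p))\qquad(x\in X_0).$$
Concavity in $y$ then gives $N\ge\sum_i\tilde n_i$ on $X_0\times Y_0$, so $n_k\ge\tilde n_k>0$ there. Choose polytopes $X\subset U$ and $Y\subset V$ containing $X_0$ and $Y_0$ in their interiors, and so close to them that all the data remain positive.

At $(x(q),y(q))$ we have $n_i=q_id_i$ for every $i$. The saddle function $\sum_i(n_i-q_id_i)=N-E_q$ has zero gradient there. After $n_i$ and $d_i$ are divided by $\omega_i$, this point is a common solution with value $q$. This proves (c).

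For the last assertion, let $(x,y)$ be a saddle point of the new $L_q$. Then $(N-E_q)(x,y(q))=0$. Let $x'$ be the block of $x$ in the position of the appended vector $x_q$. By Theorem 1(ii), $x'$ lies in the closed convex hull of $\{x_p:|p-q|\le\delta\}$ for every $\delta>0$. For the given pair, $\max_yL_q(x_p,y)\le C|p-q|$. Convexity therefore gives $\max_yL_q(x',y)\le0$. Similarly $\min_xL_q(x,y')\ge0$ for the corresponding block $y'$ of $y$. So $(x',y')$ is a saddle point of the given $L_q$. ∎

**THEOREM 3** (Hölder frontiers). *Let $S$ be a compact box in the open positive orthant of $\mathbb R^{k-1}$. Let $f:S\to(0,\infty)$ be of class $C^{1,\alpha}$, where $0<\alpha\le1$, with all first partial derivatives negative. Then the graph $\Gamma$ of $f$ has the properties in Theorem 2.*

**PROOF.** For $q=(s,f(s))$ put $\nu(q)=(-\nabla f(s),1)$. Its components lie between positive constants. For $q,p\in\Gamma$ and $u=q-p$,
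$$\nu(q)\cdot u\ge-C|u|^{1+\alpha},\qquad\max_iu_i\ge c|u|.\tag{20}$$
The first inequality is Taylor's formula. The second holds because, by the mean value theorem, $u$ is orthogonal to some value of $\nu$.

Choose $b>1/\alpha$, and multiply the kernel of Lemma 1 by a positive constant so that $|a|\le\frac12$. For $\lambda>0$ define
$$D_i(q,p)=\nu_i(q)\,e^{\lambda(q_i-p_i)}\bigl(1+a(q_i,p_i)\bigr).$$
These kernels have finite rank and are bounded below by a positive constant. Each product $(D_i-\nu_i(q))u_i$ is nonnegative. Keeping only an index for which $u_i$ is largest, we obtain from (20)
$$\sum_iD_iu_i\ge c\lambda|u|^2+c|u|^{1+1/b}-C|u|^{1+\alpha},$$
with constants independent of $\lambda$. The second term dominates the third for small $|u|$. For the remaining values of $|u|$, the first term does so once $\lambda$ is large. Thus (19) holds. ∎

We say that $f$ has a *second order expansion* at $s_0$ if $f(s)=P(s)+o(|s-s_0|^2)$ for a polynomial $P$ of degree at most two. The next result shows the limits of Theorem 2. Its proof uses the stratification familiar from the proof of Sard's theorem.

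**THEOREM 4** (second order expansions). *For a $C^\ell$ pair in $\mathbb R^n\times\mathbb R^m$ with $\ell\ge n+m+4$, the function $f$ whose graph is the frontier has a second order expansion almost everywhere.*

**PROOF.** We first prove the following claim. Let $M$ be a $C^{j+2}$ manifold of dimension $k-1+j$, where $j\ge0$. Let $\pi:M\to\mathbb R^{k-1}$ and a vector function $\Phi$ on $M$ be of class $C^{j+2}$. Then, for almost every $s_0$, each zero of $\Phi$ over $s_0$ lies on a local $C^2$ section $w(s)$ of $\pi$ with
$$\Phi(w(s))=o(|s-s_0|^2).$$

At a zero where $D\Phi$ and $D^2\Phi$ vanish, any section will do. By (C), sections exist through all points over almost every $s_0$. At every other zero, in a chart, some component of $\Phi$ or one of its first partial derivatives vanishes and has nonzero gradient. These zeros therefore lie on countably many $C^{j+1}$ hypersurfaces. If $j=0$, the images of the hypersurfaces under $\pi$ are null. If $j>0$, apply induction to each of them. This proves the claim.

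Put $T_q=(-\nabla_xL_q,\nabla_yL_q)$. A point $z$ is a saddle point of $L_q$ exactly when $T_q(z)$ lies in the normal cone of $X\times Y$ at $z$. In that case $z$ is in the relative interior of a face $G$ of $X\times Y$, and $T_q(z)$ is in the relative interior of a face $K$ of the normal cone along $G$. There are finitely many choices of $(G,K)$.

For each choice, apply the claim to
$$M=\operatorname{ri}G\times\{q>0\},\qquad\pi(z,q)=(q_1,\dots,q_{k-1}),$$
where $\Phi$ consists of $L_q(z)$ and the component of $T_q(z)$ orthogonal to the span of $K$. Here $j\le n+m+1$ and $\Phi$ is $C^{\ell-1}$, so the claim applies.

For almost every $s_0$ in the domain of $f$, we obtain a $C^2$ section $(z(s),q(s))$ through a saddle point at $q(s_0)=(s_0,f(s_0))$. Along it, the value $L_{q(s)}(z(s))$ and the distance from $T_{q(s)}(z(s))$ to $K$ are both $o(|s-s_0|^2)$. The gradient inequalities for the saddle function $L_{q(s)}$ on the bounded set $X\times Y$ give $W(q(s))=o(|s-s_0|^2)$. Since $W$ decreases in $q_k$ at a rate at least $c$,
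$$f(s)=q_k(s)+o(|s-s_0|^2).\qquad∎$$

**COROLLARY.** *For each $k\ge2$ there is a graph over a box, with no second order expansion at any interior point, which consists of common values of a $C^\ell$ pair for every finite $\ell\ge2$. Each such pair has $n+m\ge\ell-3$. The graph lies in the frontier of no $C^\infty$ pair.*

**PROOF.** The function $w(t)=\sum_{j\ge0}2^{-3j/2}\cos2^jt$ is $C^{1,1/2}$. Let $\varphi$ be a Schwartz function whose Fourier transform is supported in $(\frac12,2)$ and equals one at $1$. The convolution of $w$ with $2^j\varphi(2^j\cdot)$ has modulus $\frac12 2^{-3j/2}$ everywhere. Since this convolution annihilates polynomials, a second order expansion of $w$ at a point would make it $O(2^{-2j})$ there. So $w$ has no such expansion.

Apply Theorems 3 and 4 to $f(s)=2k-\sum_is_i+\delta w(s_1)$ on $[1,2]^{k-1}$, with $\delta>0$ small. ∎

## 5. Special cases

(i) Support functions of compact sets are convex and Lipschitz, so terms of the kind used in [10, 16] are allowed in Theorem 2(a). Cone constraints, as in [3], are also covered when the common solutions under consideration are bounded. One takes $X$ and $Y$ to be the closed convex hulls of their components, provided that the data satisfy our positivity, Lipschitz and convexity assumptions there.

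(ii) Consider minimizing $(f_1/g_1,\dots,f_k/g_k)$ on a compact convex set $X$, where the $f_i$ are convex, the $g_i$ are concave, and all are positive and Lipschitz. For $0<\delta\le1/k$, take equal weights and
$$Y=\Bigl\{y:y_i\ge\delta,\ \sum_iy_i=1\Bigr\},\qquad n_i=y_if_i(x),\qquad d_i=y_ig_i(x).$$
The frontier contains each value $q_i=f_i(x)/g_i(x)$ for which $x$ minimizes $\sum_iy_i(f_i-q_ig_i)$ for some $y\in Y$. Theorem 2 realizes all these efficient values in one $C^\ell$ pair with a single weight vector.

(iii) Every $C^{1,\alpha}$ function $f$ on a box in $\mathbb R^{k-1}$ is the value function of a scalar $C^\ell$ saddle problem depending linearly on the parameter, for each finite $\ell$. Increase $\ell$ if necessary so that $1/b\le\alpha$. For $q=(s,f(s))$ and $p=(t,f(t))$, put
$$D_i=-\partial_if(s)+Ka(s_i,t_i)\quad(i<k),\qquad D_k=1.$$
For large $K$, listing the factors gives (1), with $d_k=1$. After $\gamma$ is appended, Theorem 1 gives
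$$f(s)=\min_{x\in U}\,\sup_{y\in V}\Bigl(N(x,y)-\sum_{i<k}s_id_i(x,y)\Bigr),$$
and a saddle point exists for each $s$.

(iv) After a translation, the polytopes in Theorem 2(c) lie in the open positive orthants. The common solutions then satisfy the gradient constraints of [14] with equality. Positivity and convexity of the data are asserted on these polytopes, not on the whole orthants. By Theorem 1(i), the matrix $\nabla_{yy}L_q$, which is assumed definite in the strong duality theorem of [14], is zero at each of the solutions constructed.

## References

[1] G. Antonelli and R. Young, 'Area of Hölder curves and coarea formula on the Heisenberg group', arXiv:2605.15987.

[2] P. Assouad, 'Plongements lipschitziens dans $\mathbb R^n$', *Bull. Soc. Math. France* **111** (1983), 429–448.

[3] M. S. Bazaraa and J. J. Goode, 'On symmetric duality in nonlinear programming', *Oper. Res.* **21** (1973), 1–9.

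[4] J. Bolte and E. Pauwels, 'Curiosities and counterexamples in smooth convex optimization', *Math. Program.* **195** (2022), 553–603.

[5] S. Chandra, B. D. Craven and B. Mond, 'Symmetric dual fractional programming', *Z. Oper. Res.* **29** (1985), 59–64.

[6] G. B. Dantzig, E. Eisenberg and R. W. Cottle, 'Symmetric dual nonlinear programs', *Pacific J. Math.* **15** (1965), 809–812.

[7] E. G. Gol'shtein, *Theory of convex programming* (Amer. Math. Soc., Providence, 1972).

[8] B. Kirchheim and J. Kristensen, 'Differentiability of convex envelopes', *C. R. Acad. Sci. Paris Sér. I Math.* **333** (2001), 725–728.

[9] V. Krivchenko, A. Gasnikov and D. Kovalev, 'Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem', arXiv:2608.11412.

[10] B. Mond and M. Schechter, 'Nondifferentiable symmetric duality', *Bull. Austral. Math. Soc.* **53** (1996), 177–188.

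[11] R. T. Rockafellar, *Convex analysis* (Princeton University Press, 1970).

[12] A. Sard, 'The measure of the critical values of differentiable maps', *Bull. Amer. Math. Soc.* **48** (1942), 883–890.

[13] E. M. Stein, *Singular integrals and differentiability properties of functions* (Princeton University Press, 1970).

[14] T. Weir, 'Symmetric dual multiobjective fractional programming', *J. Austral. Math. Soc. Ser. A* **50** (1991), 67–74.

[15] H. Whitney, 'A function not constant on a connected set of critical points', *Duke Math. J.* **1** (1935), 514–517.

[16] X. M. Yang, S. Y. Wang and X. T. Deng, 'Symmetric duality for a class of multiobjective fractional programming problems', *J. Math. Anal. Appl.* **274** (2002), 279–295.
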